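# On the Worst Hölder Rates of the Six Solution Sets of Polynomial Multivalued Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Khanh proved the upper semicontinuity of six solution maps of a multivalued quasiequilibrium problem. We determine how far this can be quantified for scalar problems on an $n$-dimensional cube whose multifunctions are parametrized by $n$-dimensional cubes and one polynomial of degree at most $d$. As $n,d\to\infty$, the worst Hölder exponent is $d^{-(1+o(1))W}$, where $W$ equals $2n^3$, $2n^3$, $2n^3$, $n^4$, $4n^2$, $3n^2$ for the six maps. Convexity in the test variable changes these values to $2n^2$, $n^2$, $2n^3$, $n^4$, $2n^2$, $2n^2$. Each of the latter is attained by a multivalued variational inequality which has exactly one solution of the relevant kind at the reference parameter.

**Key Words.** Equilibrium problems, multivalued variational inequalities, weak, middle and strong solutions, upper semicontinuity, Hölder exponents, lower bounds.

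## 1. Introduction

An equilibrium problem with multivalued data has several natural notions of solution. Anh and Khanh (Ref. 1) arranged six of them in one scheme and proved their upper semicontinuity by a single theorem, which gives no rate. Hölder rates are known under assumptions of strong monotonicity type, see e.g. Refs. 2 and 3. For semialgebraic maps with compact graph, some Hölder rate always exists (Ref. 4). Explicit exponents are given in Refs. 5 and 6 for finite polynomial systems, and in Ref. 7, the closest work to ours, for systems with one universal quantifier. The extremal examples in Refs. 5 and 6 have exponent about $d^{-n}$ for degree $d$ and $n$ variables. We know of no published lower bounds which distinguish the six notions.

We show that the six maps, although they obey one qualitative theorem, have very different worst rates. Exponents of the sizes $d^{-n^2}$, $d^{-2n^3}$ and $d^{-n^4}$ occur already for variational inequalities, and we prove matching estimates.

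Several ingredients are borrowed. Chains of powers are classical (Refs. 5 and 6). Reusing one block of variables through an alternation of quantifiers is the idea behind Ref. 8; for bounded quantifiers in complexity theory see Ref. 9. Lemma 4.2 adapts Khachiyan's example of a convex system with only huge solutions (see Ref. 10). Lemma 2.1 iterates a Carathéodory argument used for one block in Ref. 7.

The rest of this section fixes the problems and states the result. Section 2 contains tools. Section 3 gives the Hölder estimates, and Section 4 the examples showing that they are sharp. Section 5 compares the six maps.

Let $I=[0,1]$ and $\Lambda=I^p$. Let $f(x,u,y,z,\lambda)$ be a real polynomial of degree at most $d$ in $x,u,y,z\in I^n$ and $\lambda\in\Lambda$, which vanishes for $y=x$. In the scheme of Ref. 1 take $X=\mathbb R^{2n}$, $Y=\mathbb R$, $C=\mathbb R_+$, identify the three parameters, and put

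$$K=I^n\times\{0\},\qquad G((x,0))=\{x\}\times I^n,$$
$$F((x,u),(y,0),\lambda)=\{f(x,u,y,z,\lambda): z\in I^n\}.$$

The letters $\mathrm r\in\{\mathrm w,\mathrm m,\mathrm s\}$ stand for weak, middle and strong solutions. The relation $\alpha_1$ requires $F$ to meet $\mathbb R_+$, and $\alpha_2$ requires $F\subseteq\mathbb R_+$. Thus $x\in S_{\mathrm r\alpha}(\lambda)$ means that $f\ge0$ holds under the quantifiers in the following table, all ranging over $I^n$.

| $\mathrm r\alpha$ | quantifiers | $W$, general problems | $W$, convex problems |
|---|---|---|---|
| $\mathrm w\alpha_1$ | $\forall y\,\exists u\,\exists z$ | $2n^3$ | $2n^2$ |
| $\mathrm m\alpha_1$ | $\exists u\,\forall y\,\exists z$ | $2n^3$ | $n^2$ |
| $\mathrm s\alpha_1$ | $\forall y\,\forall u\,\exists z$ | $2n^3$ | $2n^3$ |
| $\mathrm w\alpha_2$ | $\forall y\,\exists u\,\forall z$ | $n^4$ | $n^4$ |
| $\mathrm m\alpha_2$ | $\exists u\,\forall y\,\forall z$ | $4n^2$ | $2n^2$ |
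| $\mathrm s\alpha_2$ | $\forall y\,\forall u\,\forall z$ | $3n^2$ | $2n^2$ |

The problem is called *convex* if $f$ is convex in $y\in I^n$, and a *variational inequality* if $f=\langle T(x,u,z,\lambda),y-x\rangle$. No monotonicity is assumed.

Each solution condition says that a continuous function of $(x,\lambda)$ is nonnegative. So the six maps are closed and upper semicontinuous, in agreement with Theorem 3.1 of Ref. 1.

**Definition 1.1.** Let $S(0)\ne\emptyset$. The *order* of $S$ is the infimum of the numbers $N\ge1$ such that, for some $c$,
$$\operatorname{dist}(x,S(0))\le c|\lambda|^{1/N}\quad\text{for all }\lambda\text{ near }0\text{ and all }x\in S(\lambda).$$

Let $N_{\mathrm r\alpha}$ be the supremum of the orders of $S_{\mathrm r\alpha}$ over the general, or over the convex, problems with $S_{\mathrm r\alpha}(0)\neq\emptyset$. Let $W$ be the corresponding entry of the table. Theorems 3.1 and 4.1 give absolute constants $c_0$ and $n_*$ such that, for $n\ge n_*$, $d\ge16$ and $p\ge 1$,

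$$(\lfloor d/2\rfloor-5)^{(1-c_0/\sqrt n)W}\ \le\ N_{\mathrm r\alpha}\ \le\ (2d+2)^{(1+c_0/\sqrt n)W}. \tag{1}$$

In particular, $\log N_{\mathrm r\alpha}\sim W\log d$ as $n,d\to\infty$. The exact base for a fixed $d$ is not determined here.

## 2. Min-Max Functions

A *min-max function* with payoff $g$ and blocks $n_1,\dots,n_\omega$ is a function
$$V(a)=\operatorname*{opt}_{t_1\in I^{n_1}}\cdots\operatorname*{opt}_{t_\omega\in I^{n_\omega}}g(a,t_1,\dots,t_\omega),$$
where $g$ is a polynomial and each opt is min or max. It is semialgebraic and locally Lipschitz. We say that a function has *algebraic degree at most $D$* if its graph is covered by the zero sets of finitely many nonzero real polynomials of degree at most $D$.

**Lemma 2.1.** If $\omega\ge1$, $\delta\ge1$ and $\deg g\le\delta$, then $V$ has algebraic degree at most $\delta^{(n_1+2)\cdots(n_\omega+2)}$.

**Proof.** Let $\partial$ be the Clarke subdifferential, the convex hull of the limits of gradients at nearby points (Ref. 11). Call a coordinate of a point of a cube *free* if it lies in $(0,1)$.

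*Step 1.* Let $h$ be locally Lipschitz and $U(a)=\operatorname{opt}_t h(a,t)$. We claim that each element of $\partial U(a)$ is a convex combination of vectors $\xi$ with the following property: there are an optimal $t$ and a vector $\eta$, vanishing on the free coordinates of $t$, with $(\xi,\eta)\in\partial h(a,t)$.

Since $\partial(-h)=-\partial h$, it suffices to treat min. Let $U$ be differentiable at $a$ and let $t$ be optimal. Since $h\ge U$, with equality at $(a,t)$, the Clarke derivative satisfies
$$h^\circ((a,t);(a',t'))\ge\langle\nabla U(a),a'\rangle$$
whenever $t'$ is supported on the free coordinates. By the Hahn–Banach theorem, $\xi=\nabla U(a)$ has the property. The property passes to limits, because $\partial h$ is closed and locally bounded, and a free coordinate of a limit is eventually free. This proves the claim.

*Step 2.* Consider a finite rooted tree with all leaves at depth $\omega$. Each node at depth $i\geq 1$ carries a point of $I^{n_i}$, and the leaves $\ell$ carry positive weights $\pi_\ell$ with sum 1. Let $g_\ell$ be $g$ evaluated at $a$ and at the points on the path to $\ell$. For every $\xi\in\partial V(a)$ there is such a tree with:

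(i) $g_\ell=V(a)$ for all $\ell$;

(ii) the derivative of $\sum\pi_\ell g_\ell$ with respect to each free coordinate of each node is zero;

(iii) $\sum\pi_\ell\nabla_a g_\ell=\xi$.

This is trivial for $\omega=0$. For the induction, apply Step 1 to the first block, treat $(a,t_1)$ as the parameter of the remaining blocks, and join the resulting trees with the coefficients of the convex combination as weights.

*Step 3.* Put $M_j=\prod_{i\le j}(n_i+1)$ and $M_0=1$. Keeping (i) and (ii), we reduce the number of nodes at depth $j$ to at most $M_{j-1}$, successively for $j=1,\dots,\omega$.

Multiply the weights below each node of depth $j$ by a nonnegative factor. This preserves (i), and it preserves (ii) at depths at least $j$. Condition (ii) at smaller depths and $\sum\pi_\ell=1$ amount to at most
$$1+\sum_{i<j}n_iM_{i-1}=M_{j-1}$$
linear equations for the factors. They have a nonnegative solution, hence one with at most $M_{j-1}$ nonzero entries. Delete the branches of weight zero. The final tree has at most $M_{\omega-1}$ leaves and $M_\omega-1$ coordinates.

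*Step 4.* There are finitely many choices of the shape of this tree and of the coordinates equal to 0 or 1. Fix one, and eliminate $\pi_1$ by $\sum\pi_\ell=1$. Regard $\Phi=\sum\pi_\ell g_\ell$ as a polynomial in the free coordinates and the remaining weights, with parameter $a$.

The equations $\nabla\Phi=0$ and $v=g_1$ have degree at most $\delta$, and there are fewer than $M_\omega+M_{\omega-1}\le\prod(n_i+2)$ of them. They force $v$ to be a critical value of $\Phi$. A complex polynomial has finitely many critical values, so the projection of the complex solution set to the $(a,v)$-space is not Zariski dense.

By the Bézout inequality, and since projection does not increase degree, the closure of this projection has degree at most $\delta^{\prod(n_i+2)}$. It therefore lies in a hypersurface of at most this degree (see Ref. 12 for these three facts). Take a nonzero real or imaginary part of its equation. By (i) and (ii), these finitely many hypersurfaces cover the graph of $V$. □

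**Lemma 2.2.** Let $h:I^n\times(0,1]\to\mathbb R$ be bounded, semialgebraic, of algebraic degree at most $D$, and Lipschitz in $q\in I^n$ uniformly in $t$. Then $h(q,0+)$ exists and $|h(q,t)-h(q,0+)|\le ct^{1/D}$, with $c$ independent of $q$ and $t$.

**Proof.** If $h$ is discontinuous at $(q,t)$, the Lipschitz condition makes it discontinuous at $(q',t)$ for all $q'$ near $q$. The discontinuity set is semialgebraic of dimension at most $n$, so this happens for only finitely many $t$. Hence $h$ is continuous on some $I^n\times(0,t_0]$.

Let $P_j(q,t,v)$ be the polynomials covering the graph. After division by powers of $t$, the polynomials $R_j(q,v)=P_j(q,0,v)$ are nonzero, and
$$\min_j|R_j(q,h(q,t))|\le c_1t .$$

Let $0<t'<t\le t_0$ and $\varepsilon=|h(q,t)-h(q,t')|>0$. Let $L\ge1+2\sup|h|$ be a Lipschitz constant for the maximum norm. Choose a cube $B\subseteq I^n$ of side $\gamma=\varepsilon/(3L)$ containing $q$. For each $q'\in B$, the function $h(q',\cdot)$ takes on $[t',t]$ every value in the middle third of the interval between $h(q,t')$ and $h(q,t)$. Thus $\min_j|R_j|\le c_1t$ on a cube of side $\gamma$ in $\mathbb R^{n+1}$.

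Rescale this cube to $I^{n+1}$. The top homogeneous part of $R_j$ is multiplied by at least $\gamma^D$, so each rescaled polynomial has coefficient norm at least $c_2\gamma^D$. For a fixed number of polynomials $Q_j$ of norm 1 and degree at most $D$, the quantity $\max_{I^{n+1}}\min_j|Q_j|$ is positive, and by compactness it is bounded away from zero. Consequently $\gamma^D\le c_3t$. Let $t'\to0$. For $t>t_0$ use the boundedness of $h$. □

**Proposition 2.1.** Let $\rho(\hat x,\lambda)$ be a min-max function with blocks $n_1,\dots,n_\omega$, $\omega\ge0$, and payoff of degree at most $\delta$, where $\delta\ge3$. Assume that $\rho\ge0$ on $I^{n_0}\times\Lambda$. Let $x$ denote the first $n$ coordinates of $\hat x$, and put $S(\lambda)=\{x:\hat x\in I^{n_0},\ \rho(\hat x,\lambda)=0\}$. If $S(0)\ne\emptyset$, then $S$ has order at most $8D$, where
$$D=\delta^{(n_0+2)(n_1+2)\cdots(n_\omega+2)}.$$

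**Proof.** Put
$$h(q,t)=\min_{\hat x}\{|x-q|^2+\rho(\hat x,0)/t\}.$$
This function is bounded and uniformly Lipschitz in $q$. By compactness, $h(q,0+)=\operatorname{dist}(q,S(0))^2$. Lemma 2.1 applies to $th$, so $h$ has algebraic degree at most $2D$.

If $\rho(\hat x,\lambda)=0$, then $\rho(\hat x,0)\le c|\lambda|$. Lemma 2.2 with $q=x$ gives
$$\operatorname{dist}(x,S(0))^2\le c|\lambda|/t+ct^{1/(2D)}.$$
Take $t=|\lambda|^{1/2}$. □

We shall also need to merge many inequalities using few variables. Let $l=\lceil2\sqrt n\rceil$. For $\sigma\in I^{2l}$, multiply each of
$$\sigma_1,\dots,\sigma_l,\ (1-\sigma_1-\dots-\sigma_l)^2$$
by each of the analogous expressions in $\sigma_{l+1},\dots,\sigma_{2l}$. The products $\chi_j(\sigma)$ are nonnegative and never all zero, and each is the only nonzero one at some point.

Given a list of at most $4n$ polynomials $g_j$, repeat entries to reach the length $(l+1)^2$ and write $[g_1,g_2,\dots]_\sigma=\sum\chi_j(\sigma)g_j$. This raises the degree by at most 4, and

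$$\begin{aligned}
\forall\sigma:\ [g_1,g_2,\dots]_\sigma<0&\iff g_j<0\text{ for all }j,\\
\exists\sigma:\ [g_1,g_2,\dots]_\sigma<0&\iff g_j<0\text{ for some }j.
\end{aligned}\tag{2}$$

## 3. Hölder Upper Semicontinuity

**Theorem 3.1.** Assume that $d\ge3$ and $S_{\mathrm r\alpha}(0)\ne\emptyset$. Then the order of $S_{\mathrm r\alpha}$ is at most $(2d+2)^{(1+c_0/\sqrt n)W}$, where $c_0$ is an absolute constant. Here $W$ is taken from the general column of the table, or from the convex column if the problem is convex.

**Proof.** Let $\hat x=(x,u)$ for the middle problems and $\hat x=x$ otherwise. The solution condition on $\hat x$ reads $v(\hat x,\lambda)\ge0$, where $v$ is a min-max function with payoff $f$ which begins with min. Merge adjacent quantifiers of the same kind. In the order of the table, the dimension of $\hat x$ and the blocks are
$$(n,n,2n),\quad(2n,n,n),\quad(n,2n,n),\quad(n,n,n,n),\quad(2n,2n),\quad(n,3n).$$
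Apply Proposition 2.1 to $\rho=\max_{\theta\in I}(-\theta v)$. Its payoff has degree at most $d+1$, and its first block has one more variable. This proves the general column, and hence also the convex entries for $\mathrm s\alpha_1$ and $\mathrm w\alpha_2$.

Now let the problem be convex, and let $T=\nabla_yf|_{y=x}$. For $\tau\in\mathbb R^n$, the condition $\langle\tau,y-x\rangle\ge0$ for all $y\in I^n$ is equivalent to the $2n$ inequalities $-x_i\tau_i\ge0$, $(1-x_i)\tau_i\ge0$. Denote them by $g_j(x,\tau)\ge0$.

*The cases $\mathrm m\alpha_2$ and $\mathrm s\alpha_2$.* By convexity, $f\ge0$ for all $y$ if and only if $g_j(x,T)\ge0$ for all $j$. Let $\rho$ be the maximum of $-\theta[g_1(x,T),\dots,g_{2n}(x,T)]_\sigma$ over $(\theta,\sigma,z)$, or over $(\theta,\sigma,u,z)$, respectively. The payoff has degree at most $d+5\le 2d+2$. The dimensions are $(2n,n+2l+1)$ and $(n,2n+2l+1)$, and Proposition 2.1 applies.

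*The cases $\mathrm w\alpha_1$ and $\mathrm m\alpha_1$.* Let $\zeta=(u,z)$, or $\zeta=z$, respectively. Then
$$\forall y\,\exists\zeta:\ f\ge0\iff\forall y\,\exists\zeta:\ \langle T,y-x\rangle\ge0 .$$
One implication follows from $f\ge\langle T,y-x\rangle$. For the other, test at $x+\varepsilon(y-x)$, let $\varepsilon\to0$ and use compactness.

By the minimax theorem and Carathéodory's theorem, the right side holds if and only if there are $\zeta_0,\dots,\zeta_n$ and weights $\pi_i\in I$ with sum 1 such that $\tau=\sum\pi_iT(\zeta_i)$ satisfies all $g_j(x,\tau)\ge0$. Append the $\zeta_i$, the $\pi_i$ and slack variables $s\in I^{2n}$ to $\hat x$. For a large constant $L$, put
$$\rho=\Big(1-\sum_i\pi_i\Big)^2+\sum_j\big(g_j(x,\tau)-Ls_j\big)^2 .$$
Proposition 2.1 applies with $\omega=0$, $\delta=2d+2$, and $n_0=2n^2+O(n)$ or $n_0=n^2+O(n)$, respectively. □

Vector values, other ordering sets and moving constraints do not increase the powers of $n$ in the general column.

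**Proposition 3.1.** Consider a problem of Ref. 1 with $X=\mathbb R^n$, in which $Y$ and the space of the joint parameter $\lambda$ have dimension at most $n$. Assume that the parameter set, the set $Y\setminus-\operatorname{int}C$ and the graphs of $K$, $\operatorname{cl}K$ and $G$ are Boolean combinations of polynomial inequalities of degree at most $d$, where $d\ge2$. Assume that the graph of $F$ is a projection of such a set along at most $n$ coordinates.

If $S_{\mathrm r\alpha}$ has values in $I^n$, and is nonempty and Hausdorff upper semicontinuous at 0, then its order is at most $d^{O(n^\kappa)}$. Here $\kappa=3$ for $\alpha=\alpha_1$, $\kappa=4$ for $\mathrm w\alpha_2$, and $\kappa=2$ otherwise.

**Proof.** Let $h(q,t)=\inf\{|x-q|^2:|\lambda|\le t,\ x\in S_{\mathrm r\alpha}(\lambda)\}$. The condition $h(q,t)<v$ is expressed by a formula with $\kappa$ quantifier blocks of $O(n)$ variables each. Such a formula is equivalent to a quantifier-free one with degrees $d^{O(n^\kappa)}$ (Ref. 13, Chapter 14).

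The graph of $h$ lies in the boundary of this set, so $h$ has algebraic degree $d^{O(n^\kappa)}$. By semicontinuity, $h(q,0+)=\operatorname{dist}(q,S_{\mathrm r\alpha}(0))^2$. Since $h(x,|\lambda|)=0$ for $x\in S_{\mathrm r\alpha}(\lambda)$, Lemma 2.2 completes the proof. □

## 4. Sharpness of the Estimates

**Theorem 4.1.** There are absolute constants $c_0$ and $n_*$ such that the following holds for $n\ge n_*$, $d\ge16$ and $p\ge1$. For each of the twelve entries $W$ of the table there is a problem of degree at most $d$ such that:

(i) $0$ belongs to all six solution sets for every $\lambda$, and $S_{\mathrm r\alpha}(0)=\{0\}$;

(ii) the order of $S_{\mathrm r\alpha}$ is at least $(\lfloor d/2\rfloor-5)^{(1-c_0/\sqrt n)W}$.

For the convex column, the problem is a variational inequality.

By (i), these maps are both lower and upper semicontinuous at 0. The proof consists of three lemmas and five examples. Only the first parameter is used, so we take $p=1$. Put
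$$e=\lfloor d/2\rfloor-5\ge3,\qquad k=n-4l-4,$$
and assume that $k\ge2$.

**Lemma 4.1.** Let $\nu\ge1$ and $E=2e^\nu$. There are polynomials $P^\pm(a,t)$ of degree $2e$, with $t\in I^{\nu+1}$, such that $\varphi^+=\min_tP^+$ and $\varphi^-=\max_tP^-$ satisfy
$$a^E/2\le\varphi^\pm(a)\le a^E\qquad(a\in I).$$

**Proof.** Let $R=(t_0-a)^2+\sum_{i=1}^\nu(t_i-t_{i-1}^e)^2$. Since the $e$th power is Lipschitz on $I$, there is $c>0$ with $(t_\nu-a^{E/2})^2\le cR$ on the cube. Hence
$$t_\nu^2\le2a^E+2cR,\qquad a^E\le2t_\nu^2+2cR.$$
Take $P^+=t_\nu^2+cR$ and $P^-=t_\nu^2/2-cR$. These inequalities give two of the bounds, and the point with $R=0$ gives the other two. □

The next lemma produces a very thin convex cone from inequalities that are linear in the test variable. For $q=(q_0,\dots,q_{k+1})$, let $\mathcal K(s,s';\gamma,\beta)$ be the list of linear forms
$$-q_j\ \ (0\le j\le k+1),\qquad 2sq_j-q_0-s'q_{j+1}\ \ (1\le j\le k),$$
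$$\gamma q_{k+1}-q_0,\qquad q_0-\beta q_1 .$$

**Lemma 4.2.** Let $\Gamma\subset I\times\mathbb R_+$ be compact, $J\ge1$ and $\beta\in I$. Assume that $s>0$ implies $s'>0$ on $\Gamma$, and that for every $s\in I$ there is $(s,s')\in\Gamma$ with $s'\le s^J$.

(a) If $\beta>0$, there is $q$ at which all the forms are negative, for all $(s,s')\in\Gamma$ and all small $\gamma\ge0$.

(b) If all the forms are negative at $q$ for all $(s,s')\in\Gamma$, then
$$\gamma<q_0/q_{k+1}\le(q_0/q_1)^{J^k},\qquad q_0/q_1<\beta .$$

**Proof.** (a) Take $q_0=1$ and $q_1>1/\beta$. Given $q_j$, the pairs with $2sq_j\ge1$ form a compact set on which $s'>0$. So any large $q_{j+1}$ will do.

(b) All $q_j$ are positive, and $q_0/q_1<\beta\le1$. If $s=q_0/q_j\le1$, choose $s'\le s^J$. Then $2q_0<q_0+s^Jq_{j+1}$, that is, $q_0/q_{j+1}<(q_0/q_j)^J$. Iterate over $j$. □

All the examples follow one plan. Let $\xi=(x_1+\dots+x_n)/n$ and $x^\perp=x-(\xi,\dots,\xi)$. Choose $M\in\{1,k+1,2k+1\}$, the last value only for middle problems. Put $a_0=\lambda$ and $a_M=\xi$, and let $a_1,\dots,a_{M-1}$ be the first $M-1$ terms of
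$$x_1-\xi,\ \dots,\ x_k-\xi,\ u_1,\ \dots,\ u_k .$$

For $H>1$, call $(a_i)$ *$H$-regular* if $0<\lambda<1$ and $a_i=\lambda^{H^{-i}}$ for all $i$. In that case,

$$\text{every interval }[\gamma,\beta]\subset(a_0,a_M)\text{ with }\gamma\le\beta^H\text{ contains some }a_i. \tag{3}$$

Indeed, otherwise it lies in some $(a_{i-1},a_i)$, and $\gamma\le\beta^H<a_i^H=a_{i-1}$, a contradiction.

For small $\lambda$, the regular values are realized by points $x,u\in I^n$. Set $x_n=0$ or $x_n=\xi$, set the other unused coordinates of $x$ except $x_{n-1}$ equal to $\xi$, and determine $x_{n-1}$ from the mean. This is possible because $a_i=o(\xi)$ for $i<M$. With the choice $x_n=\xi$ we have $|x^\perp|=o(\xi)$. If these points are solutions and $S_{\mathrm r\alpha}(0)=\{0\}$, then the order is at least $H^M$, since $|x|\ge\xi=\lambda^{H^{-M}}$.

Each example uses a statement $\mathcal R$, which serves to reject $x$, with two properties:

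(A) $\mathcal R$ is true whenever $\lambda=0<\xi$;

(B) $\mathcal R$ is false whenever $(a_i)$ is $H$-regular.

All auxiliary variables other than $q$ range over $I$ and are identified with distinct coordinates of $y$, $u$ or $z$.

**Example 4.1** ($\mathrm m\alpha_2$ and $\mathrm s\alpha_2$, both columns). Let
$$g=[\,a_{i-1}-P^-(a_i,t)\ \ (1\le i\le M)\,]_\sigma ,$$
and let $\mathcal R$ be $\exists(t,\sigma):g<0$. By (2), it says that $a_{i-1}<\varphi^-(a_i)$ for some $i$. If it fails and $a_M>0$, then successively $a_{M-1},\dots,a_0>0$. This gives (A). Lemma 4.1 gives (B) with $H=E$.

For the general column take
$$f=\xi(y_n-x_n)^2g, \tag{4}$$
with $(t,\sigma)$ among the universally quantified coordinates other than $y_n$. For $\xi>0$, the solution condition is the negation of $\mathcal R$ (for some $u$, in the middle case). There is room for $(M,\nu)=(2k+1,2k)$ in the case $\mathrm m\alpha_2$ and for $(k+1,3k)$ in the case $\mathrm s\alpha_2$. The orders are at least $e^{4k^2}$ and $e^{3k^2}$.

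For the convex column take
$$f=\xi(\theta g+1-\theta)(y_n-x_n),$$
with $(\theta,t,\sigma)$ in $z$, or in $(u,z)$, respectively. The values $\theta=0$ and $\theta=1$ show that, for $\xi>0$, the solution condition is that $x_n=0$ and $\mathcal R$ fails. Take $(M,\nu)=(2k+1,k)$ and $(k+1,2k)$, respectively. Both orders are at least $e^{2k^2}$.

**Example 4.2** ($\mathrm w\alpha_1$ and $\mathrm m\alpha_1$, general column). For $b=(b_0,\dots,b_k)$ and $\gamma$, let $\mathcal L$ be the list
$$a_0-\gamma,\qquad b_0-a_M,\qquad(a_i-\gamma)(b_0-a_i)\ \ (0<i<M),$$
$$b_j-P^+(b_{j-1},t)\ \ (1\le j\le k).$$
Put $g=[\mathcal L,\ \gamma-b_k]_\sigma$, and let $\mathcal R$ be $\exists(b,\gamma)\,\forall(t,\sigma):g<0$.

For (A), take $b_0>0$ smaller than every positive $a_i$, then $b_j=\varphi^+(b_{j-1})/2$ and $\gamma=b_k/2$. For (B), note that $\mathcal R$ gives $\gamma<b_k\le b_0^{E^k}$, and that the interval $[\gamma,b_0]\subset(a_0,a_M)$ contains no $a_i$. By (3), (B) holds with $H=E^k$.

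Define $f$ by (4), with $(b,\gamma)$ among $y_1,\dots,y_{n-1}$. For $\mathrm w\alpha_1$, put $(t,\sigma)$ in $(u,z)$ and take $(M,\nu)=(k+1,2k)$. For $\mathrm m\alpha_1$, put them in $z$ and take $(M,\nu)=(2k+1,k)$. Both orders are at least $e^{2k^3}$.

The other four variational inequalities are obtained from linear forms in $q$.

**Lemma 4.3.** Let $\mathrm r\alpha$ be $\mathrm w\alpha_1$, $\mathrm s\alpha_1$ or $\mathrm w\alpha_2$, and let $M\le k+1$. Let $\Psi$ be a linear form in $q\in\mathbb R^{k+2}$ whose coefficients are polynomials in $(x,u,z,\lambda)$. Let $\tau$ be an existentially quantified coordinate which does not occur in $\Psi$.

Let $\mathcal R$ be the negation of the solution condition, with $f$ replaced by $\Psi$ and $y\in I^n$ by $q\in\mathbb R^{k+2}$. Assume (B), and assume (A) with a witness $q$ whose coordinates are all positive. Put $q_j=x_{j+1}-y_{j+1}$ and
$$f=\xi^4\Psi+L\big(|x^\perp|^2-\tau\xi^2/2\big)^2\sum_{i=1}^n(y_i-x_i). \tag{5}$$
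For large $L$, this variational inequality has $S_{\mathrm r\alpha}(0)=\{0\}$ and order at least $H^M$.

**Proof.** At $x=0$ we have $f=0$. Let $\lambda=0$ and $x\ne0$.

If all $x_i>0$, a small positive multiple of the witness $q$ is realized by some $y\in I^n$ with $y\le x$. The second term of (5) is then nonpositive for every $\tau$, so $x$ is not a solution.

If some $x_i=0$, then $|x^\perp|\ge\xi$. At $y=0$ we have $|\Psi|\le c\sum x_i$, with $c$ independent of $x,u,z$. Hence $f\le\xi^4(c-L/4)\sum x_i<0$ for all $u$ and $z$, provided that $L>4c$.

Finally, consider the regular points with $|x^\perp|=o(\xi)$. For small $\lambda$, the choice $\tau=2|x^\perp|^2/\xi^2\in I$ cancels the second term. By (B), these points are solutions. □

**Example 4.3** ($\mathrm w\alpha_1$ and $\mathrm m\alpha_1$, convex column). Take $M=1$ and
$$\Psi=[\,\mathcal K(s,P^+(s,t);\lambda,\xi)\,]_\sigma .$$
Here $\mathcal R$ is $\exists q\,\forall(s,t,\sigma):\Psi<0$. Lemma 4.2 applies to
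$$\Gamma_1=\{(s,P^+(s,t)):s\in I,\ t\in I^{\nu+1}\}$$
with $J=E$. Part (a) gives (A). By part (b), $\mathcal R$ implies $\lambda<\xi^{E^k}$, which gives (B) with $H=E^k$.

With $(s,t,\sigma,\tau)$ in $(u,z)$ and $\nu=2k$, the order of $S_{\mathrm w\alpha_1}$ is at least $e^{2k^2}$. With these variables in $z$ and $\nu=k$, the function $f$ does not depend on $u$. Then $S_{\mathrm m\alpha_1}=S_{\mathrm w\alpha_1}$, and the order is at least $e^{k^2}$.

**Example 4.4** ($\mathrm s\alpha_1$, both columns). Take $(M,\nu)=(k+1,k)$, and let $q_0\mathcal L$ be the list of Example 4.2 with each entry multiplied by $q_0$. Put
$$\Psi=[\,q_0\mathcal L,\ \mathcal K(s,P^+(s,t);\gamma,b_k)\,]_\sigma ,$$
with $(b,\gamma)$ in $u$ and $(s,t,\sigma,\tau)$ in $z$. By (2), $\mathcal R$ says that, for some $q$, $b$ and $\gamma$, all entries of $\mathcal L$ and $\mathcal K$ are negative for all $s$ and $t$.

For (A), choose $b$ as in Example 4.2, then $q$ by Lemma 4.2(a), and then a small $\gamma>0$. If $\mathcal R$ holds, Lemma 4.2(b) gives
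$$\gamma<b_k^{E^k}\le b_0^{E^{2k}},$$
and $[\gamma,b_0]\subset(a_0,a_M)$ contains no $a_i$. So (B) holds with $H=E^{2k}$, and the order is at least $e^{2k^3}$.

**Example 4.5** ($\mathrm w\alpha_2$, both columns). Take $(M,\nu)=(k+1,k)$ and define
$$\Psi_1=\big[\,\mathcal K(b_0,b_k;\lambda,\xi),\ \ \eta(sq_{k+1}-q_0)+(1-\eta)(q_0-sq_1)\,\big]_\sigma ,$$
$$\Psi_2=-q_0\big[\,(s-a_i)^2\ \ (0<i<M)\,\big]_{\sigma'} ,$$
$$\Psi=-\theta q_0+(1-\theta)\big[\,\Psi_1,\ \Psi_2,\ q_0\big(b_j-P^-(b_{j-1},t)\big)\ \ (1\le j\le k)\,\big]_{\sigma''}.$$
Put $(\theta,b,s,\sigma,\sigma',\tau)$ in $u$; these are $k+4l+4=n$ coordinates. Put $(\eta,t,\sigma'')$ in $z$. The statement $\mathcal R$ is $\exists q\,\forall u\,\exists z:\Psi<0$.

We determine its witnesses $q$. The quantifier on $\theta$ requires exactly that $q_0>0$ and that the last bracket can always be made negative. For $q_0>0$, an entry of this bracket other than $\Psi_1$ can be made negative unless
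$$b_j\ge\varphi^-(b_{j-1})\ \ (1\le j\le k)\qquad\text{and}\qquad\Psi_2=0. \tag{6}$$
The equality $\Psi_2=0$ holds for some $\sigma'$ exactly when $s\in\{a_1,\dots,a_{M-1}\}$.

Let $\Gamma_2$ be the set of pairs $(b_0,b_k)$ for which some $b\in I^{k+1}$ satisfies the inequalities in (6). It is compact, $b_0>0$ forces $b_k>0$, and the choice $b_j=b_{j-1}^E$ is allowed. So $\Gamma_2$ satisfies the assumptions of Lemma 4.2 with $J=E^k$.

Whenever (6) holds, we need $\forall\sigma\,\exists\eta:\Psi_1<0$. Only one entry of $\Psi_1$ depends on $\eta$. By (2), $q$ is therefore a witness if and only if both of the following hold:

(a) all forms of $\mathcal K(b_0,b_k;\lambda,\xi)$ are negative at $q$, for all $(b_0,b_k)\in\Gamma_2$;

(b) for $0<i<M$, either $a_i<q_0/q_{k+1}$ or $a_i>q_0/q_1$.

For (A), use Lemma 4.2(a) with $\beta>0$ smaller than every positive $a_i$. For (B), note that a witness gives an interval $[q_0/q_{k+1},\,q_0/q_1]\subset(a_0,a_M)$ containing no $a_i$. By Lemma 4.2(b) and (3), (B) holds with $H=E^{k^2}$. The order is at least $e^{k^4}$.

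**Proof of Theorem 4.1.** The examples cover all twelve entries. In each of them $f$ vanishes at $x=0$ and $S_{\mathrm r\alpha}(0)=\{0\}$, which is (i). All lists have at most $4k+6\le4n$ entries.

The largest degree occurs in Example 4.5. There the coefficients of $\Psi_1$ and $\Psi_2$ have degree at most $6\le2e$, so those of $\Psi$ have degree at most $2e+5$. Hence $\deg f\le2e+10\le d$.

Each order is at least $e^{W'}$, where $W'$ is $W$ with $n$ replaced by $k=n-O(\sqrt n)$. This is (ii). □

## 5. Comparison of the Six Rates

For general problems, $W$ is the product of the dimensions of the alternating blocks, and the three $\alpha_1$-maps have the same value of $W$. Convexity separates them: it removes a factor of order $n$ from $W$ for weak and middle solutions, and leaves $W$ unchanged for strong ones. So for convex problems the strong solutions have the worst rate under $\alpha_1$, while the weak solutions have the worst rate under $\alpha_2$.

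Theorem 4.6 of Ref. 1 gives a condition for the six sets to coincide at the reference parameter. Such a coincidence has a quantitative effect.

**Corollary 5.1.** Let $n\ge n_*$ and $d\ge16$. Among the convex problems whose six solution sets at $\lambda=0$ are equal and nonempty, the supremum of the largest of the six orders satisfies the bounds (1) with $W=2n^2$.

**Proof.** We have $S_{\mathrm r\alpha}(\lambda)\subseteq S_{\mathrm w\alpha_1}(\lambda)$, with equality at $\lambda=0$. So no order exceeds that of $S_{\mathrm w\alpha_1}$, and Theorem 3.1 applies. In the first problem of Example 4.3, all six sets at 0 contain $0$ and lie in $S_{\mathrm w\alpha_1}(0)=\{0\}$. This gives the lower bound. □

A separation remains when $F$ is single-valued. This case includes the usual generalized variational inequality with the operator $x\mapsto\{T(x,u,\lambda):u\in I^n\}$.

**Corollary 5.2.** Let $n\ge n_*$ and $d\ge16$. Consider the convex problems in which $f$ does not depend on $z$ and the relevant solution set at 0 is nonempty. The worst orders of the weak and of the strong solution maps satisfy the bounds (1) with $W=n^2$, and the lower bounds are attained by variational inequalities. The order of the middle solution map never exceeds $8(2d)^{4n+2}$.

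**Proof.** For weak solutions, use the proof of Theorem 3.1 with $\zeta=u$, and Example 4.3 with $\nu=k$ and the auxiliary variables in $u$.

For strong solutions, omit $z$ in the case $\mathrm s\alpha_2$ of that proof. For the lower bound use the variational inequality of Example 4.1, with $(M,\nu)=(k+1,k)$ and the auxiliary variables in $u$.

For middle solutions, apply Proposition 2.1 with $\omega=0$, $\hat x=(x,u,s)\in I^{4n}$ and $\rho=\sum_j(g_j(x,T)-Ls_j)^2$. □
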